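# Worst-case lifetime of dynamical typicality in embedded quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a quantum system is coupled to a large environment by a random interaction, its reduced state is for some time almost independent of the sample. We find the order of this time for a qubit, in the worst case over environments and initial states. For band interactions of strength $\sigma$ and width $b$, with independent entries having a bounded normalised moment of order $\alpha\in[2,4]$, the largest possible variance at a time $t\ge1/\sigma$ is of order $\min\{1,\sigma^2t^2b^{1-\alpha/2}\}$. The lower bound comes from an environment that runs a quantum search for one large matrix element; this environment and the law of the entries depend on $b$ and $t$. The upper bound needs no Poincaré inequality. For a randomly rotated interaction of dimension $N$ and spectral width $\Delta$, the lifetime is of order $\sqrt N/\Delta$. The variance bound stated by Ithier and Benaych-Georges therefore fails for narrow bands and for wide spectra.

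---

Replacing an unknown interaction by an average over random ones is legitimate only while individual samples follow the average. Ithier and Benaych-Georges [1] proposed a guarantee that is independent of the system, the environment and the initial state. For Wigner band matrices and randomly rotated matrices of strength $\sigma_w^2=\operatorname{Tr}W^2/\dim\mathcal H$, they bound the variance of the reduced density matrix by

$$\sigma_\varrho^2(t)\le \frac{4\sigma_w^2t^2}{\dim\mathcal H_e}\qquad(\hbar=1).\tag{1}$$

Their argument combines a gradient estimate with a Poincaré inequality. They also suggest that the growth in $t$ has no physical origin.

Later results go further under additional assumptions. Dabelow and Reimann [2] derive, at a physical level of rigour, time-independent estimates for an approximately constant level density. Erdős, Henheik, Reker and Riabov [3] compute the relaxation for bounded Hamiltonians with a regular density of states. Cipolloni, Erdős and Henheik [4] prove local laws and eigenstate thermalisation for any unperturbed Hamiltonian of polynomially bounded norm. Both [3] and [4] treat full Wigner matrices with all moments finite, and lose small powers of the dimension $N$. With four moments and no unperturbed Hamiltonian, O'Rourke, Renfrew and Soshnikov [5] bound the variance of a resolvent entry by $1/N$ times a polynomial of degree six in $1/|\operatorname{Im}z|$, which plays the role of time. Between two and four moments, fluctuations of traces are described in [6].

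Here we determine how good a guarantee of the form (1) can be when the environment is truly arbitrary. We construct environments that destroy typicality, and prove that none can do so sooner by more than a constant factor.

*Model.*— Let $\mathcal H=\mathcal H_s\otimes\mathcal H_e$, with $d=\dim\mathcal H_s$ and $N=\dim\mathcal H\ge4$. The Hamiltonian is $H=H_0+W$, where $H_0=H_s+H_e$. Both $H_0$ and the initial state are deterministic. We study

$$\sigma_\varrho^2(t)=\mathbb E\|\varrho_s(t)-\mathbb E\varrho_s(t)\|_F^2,\qquad \varrho_s(t)=\operatorname{Tr}_e\big(e^{-itH}\varrho(0)e^{itH}\big),$$

where $\|\cdot\|_F$ is the Frobenius norm. One always has $\sigma_\varrho^2\le1$. For a qubit the basis is ordered as $|{\uparrow},1\rangle,|{\downarrow},1\rangle,|{\uparrow},2\rangle,\dots$ The positive constants $c,C$ are absolute unless stated otherwise.

We say that $W$ has *independent entries* if the $W_{ij}$, $i\le j$, are independent and centred, with finite variances $s_{ij}=\mathbb E|W_{ij}|^2$. Fix $\sigma>0$ and $M\ge32$. For $2\le\alpha\le4$ and even $b\le N$, the class $\mathcal W(\alpha,b)$ consists of such matrices with

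$$W_{ij}=0\ \text{ for }|i-j|\ge b,\qquad s_{ij}\le\sigma^2/b,\qquad \mathbb E|W_{ij}|^\alpha\le Ms_{ij}^{\alpha/2}.$$

In this class $\mathbb E\sigma_w^2\le2\sigma^2$.

A *randomly rotated* interaction is $W=UDU^\dagger$, with $D$ real diagonal and $U$ Haar unitary or Haar orthogonal. Its spectral width is $\Delta=\max_kD_{kk}-\min_kD_{kk}$, assumed positive.

The *lifetime* of an ensemble, or of a class, is the earliest time at which some admissible choice with $d=2$ makes $\sigma_\varrho^2$ exceed a small fixed constant.

*Quantum search and damping.*— Two mechanisms govern the lifetime. The first is resonance. A bounded moment of order $\alpha$ allows about one row in $m=b^{\alpha/2-1}$ to contain an entry of size comparable to $\sigma$. Such an entry creates a bound state of $W$ at an unknown position. Give the environment one level that is spread evenly over $m$ positions, and tune it to this bound state. The dynamics then performs the continuous-time Grover search of Farhi and Gutmann [7]. After a time of order $\sqrt m/\sigma$, the qubit records whether a large entry was present. Search against a random-matrix background has been studied before [8]; here the marked item is itself a fluctuation of the interaction.

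The second mechanism limits the first. A change in $W_{ij}$ acts at second order through the amplitude for remaining on site $j$. The other random entries damp this amplitude. We show that, on average over $j$, no choice of $H_0$ can remove the damping. This estimate replaces the Poincaré inequality.

*Main results.*— The upper bounds below hold for every Hermitian $H_0$ and every initial state. The examples have $d=2$, $H_s=0$ and a pure product initial state. All proofs are in the Supplementary Material.

**(A) Independent entries.** *Let $W$ have independent entries. Suppose that, for some $\lambda\in(0,\infty]$ and $R>0$, and for all $i,j$,*

$$\mathbb E\big[|W_{ij}|^4;\,|W_{ij}|\le\lambda\big]\le R^2s_{ij},\qquad \sum_k\mathbb E\big[|W_{ik}|^2;\,|W_{ik}|>\lambda\big]\le R^2.\tag{2}$$

*Then $\sigma_\varrho^2(t)\le CdR^2t^2$ for all $t\ge0$.*

For example, let $W_{ij}=\sigma Y_{ij}/\sqrt N$, with $Y_{ij}$ independent copies of a fixed real centred variable $Y$ of unit variance. Then $\sigma_\varrho^2\le C\,\mathbb E[Y^4]\,\sigma^2t^2/\dim\mathcal H_e$. This covers random signs, which satisfy no Poincaré inequality. Conversely, if $\mathbb EY^4=\infty$, the rate $1/\dim\mathcal H_e$ fails already at a fixed time (Sec. 7).

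**(B) The optimal bound for band interactions.** *Let $d=2$ and $\sigma t\ge1$. Taking the supremum over $W\in\mathcal W(\alpha,b)$, $H_s$, $H_e$ and $\varrho(0)$,*

$$c\min\{1,\sigma^2t^2b^{1-\alpha/2}\}\le\sup\sigma_\varrho^2(t)\le CM\min\{1,\sigma^2t^2b^{1-\alpha/2}\}.\tag{3}$$

*If $b=N$ and $\sigma t\le c\sqrt N$, the lower bound is attained with $H_e$ of rank one and norm at most $C\sigma$. With Gaussian entries, suitable environments give $\sigma_\varrho^2(t)\ge c\min\{1,\sigma^2t^2/b\}$.*

The lifetime of the class is thus of order $b^{(\alpha-2)/4}/\sigma$, and moments beyond the fourth do not extend it.

**(C) Power-law densities last longer.** *Let $2<\alpha<4$ and $W_{ij}=\sigma Y_{ij}/\sqrt N$ as above. Suppose that $Y$ has a density bounded by $M|y|^{-1-\alpha}$. Then for $\sigma t\ge1$,*

$$\frac1t\int_0^t\sigma_\varrho^2(u)\,du\le C_{\alpha,M}\,d\,(\sigma t)^{\alpha/2}N^{1-\alpha/2}\log(2\sigma t).\tag{4}$$

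In this time-averaged sense, typicality lasts until $\sigma t\approx N^{(\alpha-2)/\alpha}$, up to a logarithm. The normalised entries of our search example also have tails $O(y^{-\alpha})$, yet its time-averaged variance is of order one at $\sigma t=N^{(\alpha-2)/4}$. For $\alpha=3$ the two times are $N^{1/3}$ and $N^{1/4}$. Heavy tails alone therefore do not produce the exponent in (3). The example uses the fact that its large entries have a predictable size.

**(D) Randomly rotated interactions.** *For every $D$, one has $\sigma_\varrho^2(t)\le Cd\Delta^2t^2/N$. For every $D$ and $d=2$, there are a rank-one $H_e$ of norm at most $C\Delta$ and a time $t\le C\sqrt N/\Delta$ such that $\sigma_\varrho^2(t)\ge c$.*

Results (B) and (D) contradict (1) in the generality in which it is stated. A Gaussian band violates it by a factor of order $N/b$. The choice $D=\sigma\sqrt{N/2}\,\operatorname{diag}(1,-1,0,\dots,0)$ is traceless and has $\sigma_w=\sigma$, but it can lose typicality by time $C/\sigma$, however large $N$ is. The gradient estimate of [1] is correct, and we use it. What fails in these cases is the asserted Poincaré constant $N/2\sigma_w^2$.

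*Possible experimental test.*— The example in (D) needs only one environment level detuned from the others. A qubit prepared with the environment in that level precesses in a sample-dependent effective field of size $\Delta/\sqrt N$. In a simulator with programmable couplings, this would appear as a spread of Bloch vectors across samples, with each sample remaining almost pure.

*Discussion and Summary.*— The factor $t^2$ in (1) describes a real effect, and no bound valid for all environments can avoid it. For independent entries, the number that controls typicality is $b^{\alpha/2-1}$, which has the order of the dimension only for wide bands and four moments. For rotated interactions, the relevant energy is the spectral width rather than the standard deviation.

These are worst-case statements. Our environments are engineered and depend on the ensemble, though never on the sample. In the search example, $H_e$ is not diagonal in the basis where the entries are independent, and both $H_e$ and the law of the entries depend on $b$ and $t$. The results are compatible with much longer lifetimes for regular baths [2]. We do not claim that (4) is optimal.

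---

## Supplementary Material

We use the following known facts.

- **Efron–Stein inequality** [9]. For a function of independent variables, $\operatorname{Var}f\le\sum_k\mathbb E\operatorname{Var}_kf$, where $\operatorname{Var}_k$ is the variance in the $k$-th variable alone.
- **Bonami's inequality** [10]. A complex polynomial $p$ of degree at most $n$ in independent uniform signs satisfies $\mathbb E|p|^4\le9^n(\mathbb E|p|^2)^2$.
- **Poincaré inequalities** [11]. One has $\operatorname{Var}g\le(C/N)\,\mathbb E\|\nabla g\|_F^2$ for Haar measure on $SO(N)$ or $SU(N)$, and for a GUE matrix with entry variance $1/2N$. The norm of this GUE matrix tends to $\sqrt2$ in probability.
- **Gradient estimate** [1, Eq. (2)]. The differential of $f(W)=\varrho_s(t)$, extended complex-linearly, satisfies $\sum_{i,j}\|\mathrm df(|i\rangle\langle j|)\|_F^2\le2dt^2$.

By convexity, it suffices to prove the upper bounds for a pure initial state $\psi$. In Secs. 1–3 we write

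$$\eta=1/t,\qquad z=E+i\eta,\qquad G=(H-z)^{-1},\qquad \varphi=G\psi,\qquad \omega=\eta/100.$$

Then $\|G\|\le t$ and $\int_{\mathbb R}\|\varphi\|^2dE=\pi t$.

### 1. A damping estimate valid for every $H_0$

**Lemma 1.** *Let $H=A+\sum_{i<j}\varepsilon_{ij}(k_{ij}|i\rangle\langle j|+\mathrm{h.c.})$. Here $A$ is deterministic and Hermitian, the $\varepsilon_{ij}$ are independent uniform signs, and $k_{ij}=\overline{k_{ji}}$ are deterministic with $|k_{ij}|\le\omega$. Then*

$$\mathbb E\sum_{i\ne j}|k_{ij}|^2|G_{jj}|^2|\varphi_i|^2\le21\,\mathbb E\|\varphi\|^2.$$

*Proof.* Fix $j$ and condition on all signs outside row and column $j$. Write the off-diagonal part of column $j$ as $w_i=a_i+\varepsilon_ik_i$. Let $\Gamma$ be the resolvent of the minor without index $j$, and let $v=\Gamma(\psi_i)_{i\ne j}$. Put

$$Q=H_{jj}-z-w^\dagger\Gamma w,\qquad \ell=\psi_j-w^\dagger v,\qquad \xi=\|\Gamma w\|^2.$$

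The Schur complement formulas read

$$G_{jj}=1/Q,\qquad \varphi_j=\ell/Q,\qquad \varphi_i=v_i-(\Gamma w)_i\varphi_j,\qquad \operatorname{Im}Q=-\eta(1+\xi).$$

We first compare the fluctuation of $Q$ with its imaginary part, a device familiar from [12]. Let

$$\bar\xi=\mathbb E\xi=\|\Gamma a\|^2+\sum_l|k_l|^2\|\Gamma|l\rangle\|^2,\qquad J=|Q-\mathbb EQ|/\eta.$$

Expand $Q$ into orthogonal terms of degree one and two in the signs. Since $\Gamma$ is normal, $\|\Gamma^\dagger a\|=\|\Gamma a\|$, and we get

$$\mathbb E|Q-\mathbb EQ|^2\le4\omega^2\|\Gamma a\|^2+2\sum_{i\ne l}|k_i|^2|k_l|^2|\Gamma_{il}|^2\le4\omega^2\bar\xi.$$

Thus $\|J\|_{L^2}\le\sqrt{\bar\xi}/50$, and Bonami's inequality gives $\|J^2\|_{L^2}\le9\bar\xi/2500$.

Since $|\xi-\bar\xi|\le J$, we have $1+\bar\xi\le(1+\xi)(1+J)$. Hence $Z=(\mathbb EQ)/Q$ satisfies

$$|Z-1|\le\frac J{1+\xi}\le\frac{J+J^2}{1+\bar\xi},\qquad \|Z-1\|_{L^2}\le\frac1{50}.$$

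In particular $\mathbb E|Z|^2\le2$ and $\mathbb P(|Z|<1/2)\le1/625$.

The variable $\ell$ has degree one, and $\mathbb E|\ell|^2\ge\kappa^2:=\sum_i|k_i|^2|v_i|^2$. By Cauchy–Schwarz and Bonami's inequality,

$$\mathbb E|\ell Z|^2\ge\tfrac14\big(1-\tfrac3{25}\big)\mathbb E|\ell|^2\ge\kappa^2/5.$$

Dividing by $|\mathbb EQ|^2$ yields $\kappa^2\,\mathbb E|Q|^{-2}\le10\,\mathbb E|\varphi_j|^2$. Finally,

$$\sum_{i\ne j}|k_i|^2|G_{jj}|^2|\varphi_i|^2\le\frac{2\kappa^2}{|Q|^2}+\frac{2\omega^2\xi}{|Q|^2}|\varphi_j|^2\le\frac{2\kappa^2}{|Q|^2}+|\varphi_j|^2.$$

Take expectations and sum over $j$. ∎

Now let $W$ have arbitrary independent entries, and let $W'$ be an independent copy. For each $i<j$ with $|W_{ij}-W'_{ij}|\le2\omega$, swap the two values independently with probability $1/2$. This preserves the law of $(W,W')$. Conditionally on the values before the swaps, Lemma 1 applies, with $k_{ij}=(W_{ij}-W'_{ij})/2$ on these pairs and $k_{ij}=0$ elsewhere. Therefore

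$$\mathbb E\sum_{i\ne j}\tilde s_{ij}(W_{ij})|G_{jj}|^2|\varphi_i|^2\le84\,\mathbb E\|\varphi\|^2,\tag{S1}$$

where $\tilde s_{ij}(a)=\mathbb E\big[|W'_{ij}-a|^2;\,|W'_{ij}-a|\le2\omega\big]$.

If $|a|\le\omega$ and $|x-a|>2\omega$, then $|x|>\omega$ and $|x-a|\le2|x|$. Since the entries are centred, it follows that

$$\tilde s_{ij}(a)\ge s_{ij}-4\,\mathbb E\big[|W_{ij}|^2;\,|W_{ij}|>\omega\big]\qquad\text{for }|a|\le\omega.\tag{S2}$$

### 2. Variance for independent entries: proof of (A)

We may assume $8R^2\le\omega^2$, since otherwise $Rt\ge c$ and the claim is trivial. Put $r_{ij}=\mathbb E[|W_{ij}|^2;|W_{ij}|>\lambda]$. By (2), $s_{ij}\le R\sqrt{s_{ij}}+R^2$, so $s_{ij}\le3R^2$.

Let $I_{ij}$ be the indicator of $|W_{ij}|^2\le2s_{ij}$. This event has probability at least $1/2$, and it implies $|W_{ij}|\le\omega$. The expectation in (S2) is at most $s_{ij}/8+r_{ij}$. Hence $I_{ij}s_{ij}\le2\tilde s_{ij}(W_{ij})+8r_{ij}$. Also $\sum_jr_{ij}|G_{jj}|^2\le R^2t^2\le1$ and $\sum_js_{ij}|G_{ij}|^2\le3R^2t^2\le1$. With (S1), this gives

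$$\mathbb E\sum_{i\ne j}I_{ij}s_{ij}\big(|G_{jj}|^2+|G_{ij}|^2\big)|\varphi_i|^2\le C\,\mathbb E\|\varphi\|^2.\tag{S3}$$

**Resampling one entry.** For $i\le j$, let $h=W'_{ij}-W_{ij}$. Let $V=h|i\rangle\langle j|+\mathrm{h.c.}$ if $i<j$, and $V=h|i\rangle\langle i|$ if $i=j$. Write $\mathbb E'$ for expectation over $W'$.

The conditional variance $\operatorname{Var}_{ij}f$ does not depend on $W_{ij}$. For every value of $W_{ij}$, it is at most $\mathbb E'\|f(W+V)-f(W)\|_F^2$. By the Efron–Stein inequality,

$$\sigma_\varrho^2\le2\sum_{i\le j}\mathbb E\big[I_{ij}\|f(W+V)-f(W)\|_F^2\big].\tag{S4}$$

When $I_{ij}=1$,

$$\mathbb E'|h|^2\le9R^2,\qquad \mathbb E'\big[|h|^4;|W'_{ij}|\le\lambda\big]\le CR^2s_{ij},\qquad \mathbb E'\big[|h|^2;|W'_{ij}|>\lambda\big]\le6r_{ij}.\tag{S5}$$

The last bound uses $s_{ij}\,\mathbb P(|W_{ij}|>\lambda)\le r_{ij}$.

**Two deterministic bounds.** Define

$$\psi_u=e^{-iuH}\psi,\qquad \delta_u=e^{-iu(H+V)}\psi-\psi_u,\qquad \chi_u=-i\int_0^ue^{-i(u-u')H}V\psi_{u'}\,du'.$$

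Then $i\dot\delta=(H+V)\delta+V\psi_u$ and $i(\dot\delta-\dot\chi)=(H+V)(\delta-\chi)+V\chi$. We use Duhamel's formula and the fact that $\|\operatorname{Tr}_eA\|_F$ is at most the trace norm of $A$. The first equation gives

$$\|f(W+V)-f(W)\|_F\le2\|\delta_t\|\le2\int_0^t\|V\psi_u\|\,du.\tag{S6}$$

The second gives $\|\delta_t-\chi_t\|\le\int_0^t\|V\chi_u\|du$. Since $\langle\psi_t,\chi_t\rangle$ is imaginary, unitarity yields

$$\|\delta_t\|^2=-2\operatorname{Re}\langle\psi_t,\delta_t-\chi_t\rangle\le2\|\delta_t-\chi_t\|.$$

Expand $(\psi_t+\delta_t)(\psi_t+\delta_t)^\dagger$ and use $\mathrm df(V)=\operatorname{Tr}_e(\chi_t\psi_t^\dagger+\psi_t\chi_t^\dagger)$. For $V$ of any size, we obtain

$$\|f(W+V)-f(W)-\mathrm df(V)\|_F\le4\int_0^t\|V\chi_u\|\,du.\tag{S7}$$

**Summation.** For diagonal entries, and for entries with $|W'_{ij}|>\lambda$, apply (S6). Here $\|V\psi_u\|^2\le|h|^2(|\psi_{u,i}|^2+|\psi_{u,j}|^2)$. By Cauchy–Schwarz, (S5) and (2), these terms contribute at most $CR^2t^2$ to (S4).

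For the other entries apply (S7). The terms $\mathrm df(V)$ contribute at most $CdR^2t^2$, by (S5) and the gradient estimate.

For the remainder, note that $\int_0^\infty e^{izu}\chi_u\,du=iGV\varphi$. Cauchy–Schwarz and Plancherel's theorem give

$$\Big(\int_0^t\|V\chi_u\|du\Big)^2\le Ct\int\|VGV\varphi\|^2dE,$$

and

$$\|VGV\varphi\|^2\le2|h|^4\Big[\big(|G_{jj}|^2+|G_{ij}|^2\big)|\varphi_i|^2+(i\leftrightarrow j)\Big].$$

By (S5) and (S3), the total contribution is at most $CR^2t\int\mathbb E\|\varphi\|^2dE\le CR^2t^2$. This proves (A). ∎

For $W\in\mathcal W(\alpha,b)$, take $\lambda=\sigma$. Then

$$\mathbb E\big[|W_{ij}|^4;|W_{ij}|\le\sigma\big]\le M\sigma^2b^{1-\alpha/2}s_{ij},\qquad r_{ij}\le Mb^{1-\alpha/2}s_{ij}.$$

Since $\sum_js_{ij}\le2\sigma^2$, condition (2) holds with $R^2=2M\sigma^2b^{1-\alpha/2}$. This gives the upper bound in (3).

### 3. Entries with a power-law density: proof of (C)

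Set $\sigma=1$ and $\zeta=t^{\alpha/2}N^{1-\alpha/2}$. In this section, constants depend on $\alpha$ and $M$. We may assume that $\zeta$ is below a small constant. Then $t/\sqrt N$ is small too, so the expectation in (S2) is at most $CN^{-1}(\omega\sqrt N)^{2-\alpha}\le1/(8N)$. Hence (S1) again implies (S3).

Take $\lambda=t^{-1/2}$. The first condition in (2) holds with $R^2=C\lambda^{4-\alpha}N^{1-\alpha/2}\ge1/N$, and $R^2t^2=C\zeta$. Apply (S4) at each time $u\le t$, keeping $\eta=1/t$. As in Sec. 2, the diagonal entries and the entries with $|W'_{ij}|\le\lambda$ contribute at most $Cd\zeta$.

It remains to treat $i<j$ with $I_{ij}=1$ and $|W'_{ij}|>\lambda$. On this event $|h|>\lambda/2$, and the conditional density of $h$ is at most $CN^{-\alpha/2}|h|^{-1-\alpha}$. Let $\Lambda=\sqrt N/t$. Since $f$ is bounded, the values $|h|>\Lambda$ contribute at most $CN^{2-\alpha/2}\Lambda^{-\alpha}=C\zeta^2$.

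For $|h|\le\Lambda$, let $G'=(H+V-z)^{-1}$. We have $\int_0^\infty e^{izu}\delta_u\,du=iG'V\varphi$ and $\eta\|G'|j\rangle\|^2=\operatorname{Im}G'_{jj}$. Plancherel's theorem gives

$$\frac1t\int_0^t\|\delta_u\|^2du\le Ch^2\int\big(|G'_{jj}||\varphi_i|^2+|G'_{ii}||\varphi_j|^2\big)dE.\tag{S8}$$

By (S6), it suffices to sum this bound over the entries. The minor without index $j$ is unaffected by $V$, so Cramer's rule gives

$$G'_{jj}=\frac{G_{jj}}{\det(1+GV)}=\frac{G_{jj}}{(1+h\mu_+)(1+h\mu_-)}.$$

Here $\mu_\pm$ do not depend on $h$, and $\mu_++\mu_-=G_{ij}+G_{ji}$. If $|h(\mu_++\mu_-)|\le1$, the sum of the two factors has modulus at least one. In every case $|G'_{jj}|\le t$. Writing $g=|G_{jj}|\le t$, we conclude that

$$|G'_{jj}|\le\sum_\pm\min\Big\{t,\frac g{|1+h\mu_\pm|}\Big\}+th^2|G_{ij}+G_{ji}|^2.\tag{S9}$$

Since $\sum_j|G_{ij}+G_{ji}|^2\le4t^2$, the last term contributes at most $Ct^4\Lambda^{4-\alpha}N^{-\alpha/2}=C\zeta^2$.

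We average the other terms over $h$ with a weak $L^1$ bound, as in localisation theory [13]. Inside a shell $y<|h|\le2y$, the set where $|1+h\mu|\le\epsilon$ has length at most $8\epsilon y$. This is trivial for $\epsilon>1/2$. For $\epsilon\le1/2$, the set is empty unless $|\mu|\ge1/(4y)$, and its length is at most $2\epsilon/|\mu|$. Integrating over level sets,

$$\int_{y<|h|\le2y}\min\Big\{t,\frac g{|1+h\mu|}\Big\}dh\le8yg\Big(1+\log\frac tg\Big)\le Cy(1+g^2)\log(2t).$$

Multiply by the bounds on $h^2$ and on its density, and sum over dyadic $y\ge\lambda/2$. The contribution is at most

$$C\lambda^{2-\alpha}N^{-\alpha/2}\log(2t)\int\mathbb E\sum_{i\ne j}I_{ij}\big(1+|G_{jj}|^2\big)|\varphi_i|^2\,dE.$$

By (S3), the integral is at most $CNt$. The whole expression is then at most $C\zeta\log(2t)$, which proves (4). ∎

### 4. Two reductions used in the examples

**Freezing.** Let $\Pi$ project onto a set of environment levels, with $\Pi\psi=\psi$. Add $\Lambda(1-\Pi)$ to $H_e$. Energy conservation gives $\Lambda\|(1-\Pi)\psi_u\|^2\le2\|H\|$, where $H$ is the original Hamiltonian. By Duhamel's formula, $\psi_t\to e^{-it\Pi H\Pi}\psi$ for each sample as $\Lambda\to\infty$. The variances converge by dominated convergence. We may therefore discard environment levels when proving a lower bound.

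As a first application, take GUE entries of variance $\sigma^2/b$ inside the band, and keep only the first level. The qubit starts in $|{\uparrow}\rangle$ and precesses in an isotropic Gaussian field $\mathbf n$, whose components have variance $\sigma^2/2b$. Let $\vartheta$ be the polar angle of $\mathbf n$. The coherence $\varrho_{\downarrow\uparrow}$ has mean zero, and

$$|\varrho_{\downarrow\uparrow}|^2\ge\sin^2\vartheta\,\cos^2\vartheta\,\sin^2(t|\mathbf n|).$$

Hence $\sigma_\varrho^2\ge c\min\{1,\sigma^2t^2/b\}$, which is the last claim of (B).

**Dressing.** The following is a dynamical version of the resolvent description of outlier eigenvectors [14].

**Lemma 2.** *Let $X,T,B$ be Hermitian, and suppose that $(E-X)(1+K)=\theta$ for real scalars $E,\theta$. If $v_u=e^{-iuB}v_0$, then*

$$\|e^{-it(X+T-E)}v_0-v_t\|\le\|Kv_0\|+\|Kv_t\|+\int_0^t\|(T-\theta-B+TK-KB)v_u\|\,du.$$

*Proof.* Differentiate $e^{iu(X+T-E)}(1+K)v_u$, use $(X+T-E)(1+K)=T-\theta+TK$, and integrate. ∎

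### 5. An environment that searches the interaction: the lower bound in (B)

Set $\sigma=1$. The first $b$ basis vectors span a block lying entirely inside the band. By freezing, we may assume $N=b$.

**Construction.** Let $L_0$ be a large absolute constant. Given $t\ge1$, choose $L\in[L_0,2L_0]$ such that

$$m=2L^2t^2/\pi^2$$

is an integer. If $m>N/4$, then $t^2\ge cN$, and the Gaussian example of Sec. 4 proves the claim. Assume from now on that $m\le N/4$.

Let $W=X+S$, where $X$ is GUE with entry variance $1/2N$. The matrix $S$ is real symmetric, independent of $X$, and has zero diagonal. Its entries above the diagonal are independent. Each equals $L$ or $-L$ with probability $p/2$ apiece, and vanishes otherwise, where

$$p=\min\big\{(L\sqrt{2N})^{-\alpha},\ 1/(8mN)\big\}.$$

Then $1/2N\le s_{ij}\le1/N$ and $\mathbb E|W_{ij}|^\alpha\le8(3+1)(2N)^{-\alpha/2}$. So $W\in\mathcal W(\alpha,N)$.

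Choose

$$|\Omega\rangle=m^{-1/2}\sum_{i\le m}|i\rangle,\qquad H_e=L|\Omega\rangle\langle\Omega|,\qquad v_0=|{\uparrow}\rangle\otimes|\Omega\rangle.$$

Put $T=H_0+S$, $B=T-L$ and $v_u=e^{-iuB}v_0$.

**Two events.** Call the $2m$ rows with environment index at most $m$ the *probed* rows.

- On $\mathcal A_0$, the matrix $S$ vanishes on the probed rows.
- On $\mathcal A_1$, there are $i\le m<j$ such that $S$ links $|{\uparrow},i\rangle$ to $|{\downarrow},j\rangle$, and this is the only link touching a probed row or the row of $|{\downarrow},j\rangle$.

Different pairs $(i,j)$ give disjoint events, and there are at least $mN/4$ pairs. Hence

$$\mathbb P(\mathcal A_0)\ge1-2mNp\ge\frac34,\qquad \mathbb P(\mathcal A_1)\ge\frac{mNp}4\big(1-(2m+1)Np\big)\ge\frac{mNp}8.\tag{S10}$$

**The search without $X$.** On $\mathcal A_0$ we have $Bv_0=0$, so the spin stays up.

On $\mathcal A_1$, let $x=|{\uparrow},i\rangle$ and $y=\pm|{\downarrow},j\rangle$, with the sign chosen so that $Sx=Ly$. Put $w_\pm=(x\pm y)/\sqrt2$ and $\gamma=(2m)^{-1/2}$. Then $L\gamma t=\pi/2$, so $\gamma\le2/L$, and

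$$Bv_0=L\gamma(w_+-w_-),\qquad Bw_+=L\gamma v_0,\qquad Bw_-=L\gamma v_0-2Lw_-.$$

With $\tilde v=v_0-\gamma w_-/2$, it follows that

$$B\tilde v=L\gamma w_+-\tfrac12L\gamma^2v_0,\qquad Bw_+=L\gamma\tilde v+\tfrac12L\gamma^2w_-.$$

For $u\le t$, Duhamel's formula gives

$$v_u=\cos(L\gamma u)\,v_0-i\sin(L\gamma u)\,w_++O(\gamma).$$

So on $\mathcal A_1$, the spin-down probability of $v_u$ is at least $1/4-C/L$ throughout $t/2\le u\le t$.

**Restoring $X$.** Since $t\|X\|$ is not small, $X$ cannot simply be neglected. We show that it mainly shifts all the relevant energies by the same amount.

Let $\bar X$ be $X$ with its eigenvalues clipped to $[-3,3]$, and put $K=L(E-\bar X)^{-1}-1$. This matrix is nonnegative at $E=L-3$ and nonpositive at $E=L+3$. Choose a deterministic $E$ in between such that $\mathbb E\operatorname{Tr}K=0$.

For $L\ge12$ we have $\|K\|\le12/L$, and $K$ is obtained by applying a $4/L$-Lipschitz scalar function to $X$. The Gaussian Poincaré inequality gives $\mathbb E(\operatorname{Tr}K)^2\le C/L^2$.

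For a fixed unit vector $v$, unitary invariance shows that $\mathbb E[Kvv^\dagger K]$ is a combination of $vv^\dagger$ and $1-vv^\dagger$. The first coefficient equals

$$\frac{\mathbb E[(\operatorname{Tr}K)^2+\operatorname{Tr}K^2]}{N(N+1)},$$

and the second is at most $(12/L)^2/(N-1)$. Both are at most $C/(L^2N)$. Since $T$ and $v_u$ depend only on $S$,

$$\mathbb E\big[\|TKv_u\|^2\,\big|\,S\big]\le\frac{C\|T\|_F^2}{L^2N}.\tag{S11}$$

Conditionally on either event $\mathcal A_k$, the mean of $\|S\|_F^2$ is at most $L^2(N^2p+2)$. Therefore

$$\frac{t^2}N\,\mathbb E\big[\|T\|_F^2\,\big|\,\mathcal A_k\big]\le\pi^2\Big(mNp+\frac{4m}N\Big)\le12.\tag{S12}$$

On both events we also have $t\|Bv_u\|=t\|Sv_0\|\le tL/\sqrt m=\pi/\sqrt2$.

When $\|X\|\le3$, Lemma 2 applies with $\theta=L$, and its integrand is $\|(TK-KB)v_u\|$. Combining this with (S11) and (S12), for $u\le t$ and $k=0,1$,

$$\mathbb E\big[\|e^{-iu(H-E)}v_0-v_u\|\,\big|\,\mathcal A_k\big]\le C/L+2\,\mathbb P(\|X\|>3).$$

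Here $C$ does not depend on $L_0$. Since $N\ge4m\ge8L_0^2/\pi^2$, the right side is as small as we wish once $L_0$ is large.

**Conclusion.** Fix such an $L_0$. For every $u\in[t/2,t]$, the conditional means of the true spin-down probability on $\mathcal A_0$ and on $\mathcal A_1$ differ by at least $1/8$. By (S10),

$$\sigma_\varrho^2(u)\ge\tfrac1{128}\min_k\mathbb P(\mathcal A_k)\ge c\,mNp\ge c\min\{1,t^2N^{1-\alpha/2}\}.$$

This completes the proof of (B). Since the bound holds on all of $[t/2,t]$, it also justifies the comparison made after (4). ∎

### 6. Randomly rotated interactions: proof of (D)

**Upper bound.** Restricting $U$ to determinant one does not change the law of $W$. An infinitesimal rotation $A$ changes $W$ by $[A,W]$, and $\|[A,W]\|_F\le\Delta\|A\|_F$. The Poincaré inequality on the group and the gradient estimate give $\sigma_\varrho^2\le Cd\Delta^2t^2/N$.

**Choice of the environment.** Let $D_+$ be the largest eigenvalue of $D$. We may assume that at least half of the eigenvalues are at most $D_+-\Delta/2$. Otherwise, apply the construction to $-D$ and change the sign of $H_e$; complex conjugation shows that the variance is the same.

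For $E>D_+$, put

$$\theta=\frac N{\operatorname{Tr}(E-D)^{-1}},\qquad K=\theta(E-W)^{-1}-1,\qquad \kappa^2=\frac{\operatorname{Tr}K^2}N.$$

The numbers $\theta$ and $\kappa$ are deterministic, and $\operatorname{Tr}K=0$. As $E\to\infty$, $\kappa$ tends to zero. As $E\downarrow D_+$, its limit is at least one, because $D_+$ has multiplicity at most $N/2$. We can therefore choose $E$ so that $\kappa$ takes any prescribed value in $(0,1/4]$.

By Chebyshev's inequality, at most a quarter of the eigenvalues of $1+K$ are below $1/2$. Some eigenvalue $D_{kk}\le D_+-\Delta/2$ thus satisfies $\theta/(E-D_{kk})\ge1/2$, which gives $\theta\ge\Delta/4$. Also $\theta\in[E-D_+,E-D_++\Delta]$, so $\kappa\le\|K\|\le\Delta/(E-D_+)$. This gives $\theta\le\Delta(1+1/\kappa)$.

Take $H_e=\theta|1\rangle\langle1|$ and $v_0=|{\uparrow},1\rangle$. Let $P=1\otimes|1\rangle\langle1|$ and $B=\theta PKP$. Apply Lemma 2 with $X=W$ and $T=\theta P$. On the range of $P$, the operator $T-\theta-B+TK$ vanishes. Hence

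$$\|e^{-it(H-E)}v_0-e^{-itB}v_0\|\le\|KP\|\,(2+t\|B\|).\tag{S13}$$

**The effective field.** Rotation invariance gives

$$\mathbb E\|KP\|_F^2=2\kappa^2,\qquad \mathbb EK_{21}=0,\qquad \mathbb EK_{11}^2\le\frac{2\kappa^2}{N+2}.$$

Since $\mathbb EK_{11}^2+(N-1)\mathbb E|K_{21}|^2=\kappa^2$, we get $\mathbb E|K_{21}|^2\ge\kappa^2/2N$.

For fourth moments, write a uniform unit vector as $g/\|g\|$ with $g$ standard Gaussian. Its direction is independent of $\|g\|$, and $\mathbb E\|g\|^8\ge N^4$. A fixed traceless Hermitian $K_0$ satisfies $\mathbb E\langle g,K_0g\rangle^4\le C(\operatorname{Tr}K_0^2)^2$. Thus $\mathbb EK_{11}^4\le C\kappa^4/N^2$, and polarisation gives $\mathbb E\|PKP\|^4\le C\kappa^4/N^2$.

Set $t=\tau\sqrt N/(\theta\kappa)$ with $\tau\le1$. Then $t^2\mathbb E|B_{21}|^2\ge\tau^2/2$ and $\mathbb E(t\|B\|)^4\le C\tau^4$. The coherence of $e^{-itB}v_0$ equals $-itB_{21}+O(t^2\|B\|^2)$. Its standard deviation is therefore at least $\tau/\sqrt2-C\tau^2$. Fix a small absolute $\tau$ for which this is at least $\tau/2$.

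The true coherence differs from this one by at most $1$, and by at most twice the right side of (S13). By Cauchy–Schwarz, the mean square of the difference is at most $C\kappa$. Fix $\kappa$ so small that $C\kappa\le\tau^2/16$. Then $\sigma_\varrho(t)\ge\tau/4$, at a time $t\le4\tau\sqrt N/(\kappa\Delta)$. ∎

### 7. Necessity of the fourth moment for a fixed law

Let $W_{ij}=Y_{ij}/\sqrt N$ as in the example after (A), with $\mathbb EY^4=\infty$. Take $d=2$, $H_0=0$ and $\psi=|{\uparrow},1\rangle$, which is the first basis vector. We show that $N\sigma_\varrho^2(t)\to\infty$ for a small fixed $t$.

Let $A$ project onto spin down. For a spin-down index $j$, put

$$F(x)=\mathbb E\big[\langle\psi_t,A\psi_t\rangle\,\big|\,W_{1j}=x\big].$$

By symmetry, $F$ does not depend on $j$. The $N/2$ centred conditional expectations are orthogonal, so $\sigma_\varrho^2\ge(N/2)\operatorname{Var}F(W_{1j})$.

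Duhamel's formula gives $|F^{(k)}|\le(2t)^k$ and $\|\partial_x^k\psi_t\|\le t^k$. At $x=0$ it also gives

$$\|A\psi_t\|\le t\|W\psi\|,\qquad \big\|\partial_x\psi_t+it|j\rangle\big\|\le t^2\big(\|W\psi\|+\|W|j\rangle\|\big).$$

Each column of $W$ has mean norm at most one. Hence $F''(0)=2t^2+O(t^3)\ge t^2$ for small $t$. By Taylor's formula,

$$F_N(y):=N\big(F(y/\sqrt N)-\mathbb EF(W_{1j})\big)=a_N+b_Ny+c_Ny^2+O(|y|^3/\sqrt N),$$

with $c_N\in[t^2/2,2t^2]$.

Suppose that $N\sigma_\varrho^2$ stays bounded along a subsequence. Then so does $\mathbb EF_N(Y)^2$. Restricting to a bounded set on which $Y$ is not constant shows that $a_N$ and $b_N$ are bounded. Pass to a subsequence along which the three coefficients converge. Fatou's lemma gives $\mathbb E(a_\infty+b_\infty Y+c_\infty Y^2)^2<\infty$ with $c_\infty>0$. This contradicts $\mathbb EY^4=\infty$. ∎
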